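\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\var}{\operatorname{\mathsf{Var}}}
\newcommand{\tr}{\operatorname{\mathsf{tr}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title[The Sign of the Error in a Deterministic Equivalent]{The Sign of the Error in the Deterministic Equivalent of the Log-Determinant for Gaussian Hadamard Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B_n=\frac1N(D_n\circ X_n)(D_n\circ X_n)^*$, where $D_n=(d_{ij})$ is $n\times N$ with nonnegative entries and $X_n$ has independent standard Gaussian entries. Girko's equations give a deterministic approximation to $\EE\log\det(I+B_n)$. We ask on which side of the true value it lies. For real $X_n$ it is an upper bound, for every $D_n$ of every size. For complex $X_n$ the answer involves $\rho$, the largest value of a row sum plus a column sum of $\frac1ND_n\circ D_n$. If $\rho\le R<12$, and the entries of $\frac1ND_n\circ D_n$ are below a constant depending only on $R$, the approximation is a lower bound. The number $12$ cannot be increased, as incidence matrices of projective planes show. The complex results rest on an explicit expansion of the error on the scale $N^{-3}\sum d_{ij}^6$, which is uniform over all $D_n$ with $\rho$ bounded.
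\end{abstract}

\maketitle

\section{Introduction}
Let $D_n=(d_{ij})$ be a nonrandom $n\times N$ matrix with nonnegative entries, let $X_n=(x_{ij})$ be $n\times N$ with independent standardized entries, and, with $\circ$ denoting Hadamard product, put
\[
B_n=\frac1N(D_n\circ X_n)(D_n\circ X_n)^*.
\]
The \emph{deterministic equivalent} of the empirical distribution function of the eigenvalues of $B_n$ is the distribution function $F_n^0$ with Stieltjes transform
\begin{equation}\label{G}
G_n(z)=\frac1n\sum_{i=1}^n\frac1{\frac1N\sum_{k=1}^N\frac{d_{ik}^2}{1+\frac nNe_k^0(z)}-z},\qquad z\in\mathbb C^+,
\end{equation}
where the $e_j^0(z)$ lie in $\mathbb C^+$ (or vanish, for a zero column) and solve
\begin{equation}\label{e}
e_j^0(z)=\frac1n\sum_{i=1}^n\frac{d_{ij}^2}{\frac1N\sum_{k=1}^N\frac{d_{ik}^2}{1+\frac nNe_k^0(z)}-z}.
\end{equation}
These equations are due to Girko \cite[Theorem 10.1]{Girko}, who assumes a bound on the row and column averages of $D_n\circ D_n$, along with a Lindeberg condition. Silverstein \cite{Silverstein} treats the approximation under a tightness-like condition on $D_n$. He obtains the solution of \eqref{e} by replacing $D=D_n$ with the $n\ell\times N\ell$ matrix $D^{(\ell)}$ tiled by $\ell^2$ copies of $D$, and letting $\ell\to\infty$. Thus $B_n$ is the first term of a sequence of random matrices whose limiting eigenvalue distribution is exactly $F_n^0$.

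Does this sequence approach its limit from a definite side? We study the question for the log-determinant, that is, for the mutual information of the channel with matrix $N^{-1/2}D_n\circ X_n$. Define
\[
\Delta=\Delta(D_n)=\EE\log\det(I+B_n)-n\int\log(1+x)\,dF_n^0(x).
\]
A signal-to-noise ratio can be absorbed into $D_n$.

Much is known about the size of $\Delta$. For bounded $d_{ij}$, and under further conditions, Hachem, Loubaton and Najim show that $\Delta=o(n)$ \cite{HLN07}, and that $\Delta\to0$ for complex Gaussian entries \cite{HLN08}. For complex Gaussian entries and separable $d_{ij}=a_ib_j$ one has $\Delta=O(1/n)$ \cite{HKLNP}, and corrections of this order were computed by the replica method in \cite{MSS}. For a fixed number of blocks there are the estimates of Haagerup and Thorbj\o rnsen \cite{HT} and the expansions of Parraud \cite{Parraud}. Bandeira, Boedihardjo and van Handel \cite{BBvH} give nonasymptotic bounds for general Gaussian matrices. The work on signs that we know of concerns constant $D_n$. Bandeira, Kennedy and Singer \cite{BKS} conjectured that the mean singular value of a normalized square Gaussian matrix increases with the dimension in the real case and decreases in the complex case; see \cite{AP} for the latter. This suggests that the deterministic equivalent should always be too large for real entries and too small for complex ones.

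The first half of this guess is correct, with no assumption on $D_n$.

\begin{theorem}\label{Treal}
Let the $x_{ij}$ be independent real standard Gaussian variables. Then for all $n$, $N$ and $D_n$,
\[
\Delta(D_n)\le0,\qquad\text{and}\qquad \EE\tr B_n^{\alpha}\le n\int x^{\alpha}\,dF_n^0(x)\quad(0<\alpha<1).
\]
The same holds if each $x_{ij}$ is multiplied by a real variable $\xi_{ij}$ with $\EE\xi_{ij}^2=1$, the array $(\xi_{ij})$ being independent of $X_n$.
\end{theorem}

The second half is correct only up to a threshold. Put
\[
\rho=\max_{i,j}\biggl\{\frac1N\sum_{k=1}^Nd_{ik}^2+\frac1N\sum_{k=1}^nd_{kj}^2\biggr\},\qquad
\epsilon=\max_{i,j}\frac{d_{ij}^2}N,\qquad W=\frac1{N^3}\sum_{i,j}d_{ij}^6 .
\]
When $n=N$, $\rho$ is the quantity that Girko assumes to be bounded. For Gaussian entries, with $\rho$ bounded and $n$ comparable to $N$, his Lindeberg condition says that $\epsilon\to0$. By a standard complex Gaussian variable we mean one with independent $N(0,\frac12)$ real and imaginary parts.

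\begin{theorem}\label{Tsign}
Let the $x_{ij}$ be independent standard complex Gaussian variables.
\begin{enumerate}
\item[(a)] For each $R<12$ there are positive $\epsilon_0$ and $c$, depending only on $R$, such that $\Delta(D_n)\ge cW$ whenever $\rho\le R$ and $\epsilon\le\epsilon_0$.
\item[(b)] For each $R>12$ there is a square matrix $D$ with $\rho=R$ such that $\Delta(D^{(\ell)})<0$ for every $\ell\ge1$.
\end{enumerate}
\end{theorem}

Tiling preserves $\rho$ and divides $\epsilon$ by $\ell$, so (a) is false for every $R>12$.

Theorem \ref{Tsign} comes from a formula for the leading term of $\Delta$. Let $V$ be the disjoint union of the set of row indices and the set of column indices. We call these two sets the \emph{sides} of $V$, and reserve $i$ for rows and $j$ for columns. Let $S=(s_{uv})$ be the symmetric $V\times V$ matrix with $s_{ij}=s_{ji}=d_{ij}^2/N$, and $s_{uv}=0$ for $u,v$ on the same side. Let $q=(q_v)$ be the unique positive solution of
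\begin{equation}\label{q}
\frac1{q_v}=1+\sum_us_{vu}q_u,\qquad v\in V,
\end{equation}
which is a symmetric form of \eqref{e} at $z=-1$. Define $P=(p_{uv})$ by $p_{uv}=q_us_{uv}q_v$, and set
\begin{equation}\label{Gamma}
K=P(I+P)^{-1},\qquad\Gamma=\Gamma(D_n)=\frac16\sum_{u,v\in V}K_{uv}^3-\frac14\sum_{v\in V}K_{vv}^2 .
\end{equation}
Here $K_{uv}^3$ and $K_{vv}^2$ are powers of the entries of $K$.

\begin{theorem}\label{Texp}
Let the $x_{ij}$ be independent standard complex Gaussian variables. For each $R>0$ there is a $C$, depending only on $R$, such that for all $n$, $N$ and all $D_n$ with $\rho\le R$,
\[
|\Delta-\Gamma|\le C\epsilon^{1/3}W\qquad\text{and}\qquad|\Gamma|\le CW.
\]
\end{theorem}

\begin{corollary}\label{Ctile}
For standard complex Gaussian entries and any fixed nonzero $D$, we have $\ell\,\Delta(D^{(\ell)})\to\Gamma(D)$ as $\ell\to\infty$. The limit is positive if $\rho\le12$.
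\end{corollary}

Theorem \ref{Texp} needs no separability, block structure, or lower bound on the entries, and no relation between $n$ and $N$. It gives $\Delta=O(n\epsilon^2)$ for bounded $\rho$, where the resolvent estimate of \cite{BBvH} leads to $O(n\epsilon)$. In particular $\Delta=O(1/n)$ for all bounded $d_{ij}$ when $n$ is comparable to $N$. The matrices in Theorem \ref{Tsign}(b) have constant row and column sums, so their $F_n^0$ is a scaled Mar\v cenko--Pastur law. A constant square matrix with the same $F_n^0$ has $\Gamma>0$, so the sign cannot be read from $F_n^0$. We do not know whether the restriction $\epsilon\le\epsilon_0$ in Theorem \ref{Tsign}(a) can be dropped.

Theorem \ref{Treal} is proved by reduction to the $1\times1$ case, which follows from Birnbaum's bound on Mills' ratio \cite{Birnbaum}. For Theorem \ref{Texp} we translate Chapuy's bijection for one-face maps \cite{Chapuy,CFF} into an identity expressing $\EE\log\det(I+B_n)$ as a sum over single rows and columns. Fluctuations are then controlled by Gaussian Poincar\'e inequalities, as in \cite{HT,HKLNP}. Section 2 collects the lemmas. Section 3 contains the proofs, and closes with a remark on computing $\Gamma$.

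\section{Lemmas}
From now on $R$ is an upper bound for $\rho$. Thus $\epsilon\le R$, and each $\rho_v=\sum_us_{vu}$ is at most $R$. The letter $C$ and the constants implied by $O(\cdot)$ depend only on $R$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $\ell^p$ norm of a vector, $\one$ for the vector of ones, and $\mathbf e_v$ for the coordinate vectors. Let
\[
Y=N^{-1/2}D_n\circ X_n,\qquad H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad\Phi=\EE\log\det(I+YY^*),
\]
with $H$ indexed by $V$. For $a,g\in(0,\infty)^V$ put
\[
\cF_a(g)=\sum_v(a_vg_v-1-\log g_v)+\frac12\sum_{u,v}s_{uv}g_ug_v,\qquad\cF=\cF_{\one}.
\]
The first lemma is a form of the known expression for the deterministic equivalent of the mutual information; see \cite{HLN07}.

\begin{lemma}\label{Lvar}
The function $\cF_a$ has a unique minimizer $q(a)$. It is smooth in $a$, and is the unique positive solution of $1/q_v=a_v+(Sq)_v$, $v\in V$. With $q=q(\one)$,
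\[
n\int\log(1+x)\,dF_n^0(x)=\cF(q).
\]
\end{lemma}

\begin{proof}
In the variables $\theta_v=\log g_v$, the function $\cF_a$ tends to infinity at infinity, its gradient has entries $g_v(a_v+(Sg)_v)-1$, and its Hessian is the positive definite form
\begin{equation}\label{hess}
y\mapsto\sum_va_vg_vy_v^2+\frac12\sum_{u,v}s_{uv}g_ug_v(y_u+y_v)^2.
\end{equation}
This and the implicit function theorem give the first assertions.

Now take $a=\one$ and replace $S$ by $tS$, $t\ge0$. Call the minimizer $q^t$ and the minimum $\phi(t)$. Then $\phi(0)=0$ and
\begin{equation}\label{phiprime}
t\phi'(t)=t\sum_{i,j}s_{ij}q_i^tq_j^t=\sum_i(1-q_i^t).
\end{equation}
The functions $G_n$ and $e_j^0$ are Stieltjes transforms of finite measures on $[0,\infty)$ \cite{HLN07}. So \eqref{G} and \eqref{e} extend to $z=-1/t$, with $e_j^0(z)\ge0$. By uniqueness $q_j^t=1/(1+\frac nNe_j^0(-1/t))$, and
\[
\sum_iq_i^t=\frac ntG_n(-1/t)=n\int\frac{dF_n^0(x)}{1+tx}.
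\]
Integrating \eqref{phiprime} gives $\phi(t)=n\int\log(1+tx)\,dF_n^0(x)$.
\end{proof}

\begin{lemma}\label{Lstab}
For $a\in[\frac12,\frac32]^V$, the map $T_a(\theta)_v=-\log(a_v+\sum_us_{vu}e^{\theta_u})$ is a contraction of $\{\theta:\max_v\theta_v\le\log2\}$ in $\|\cdot\|_\infty$, with constant $4R/(1+4R)$ and fixed point $\log q(a)$. For real $y$ with $\|y\|_\infty\le1$, the first three derivatives of $t\mapsto q_u(\one+ty)$ are $O(1)$ on $|t|\le\frac12$. For any real $y$ the derivatives at $t=0$ are
\begin{equation}\label{qder}
q'=-\diag(q)z,\qquad q''=2\diag(q)(I+P)^{-1}(z\circ z),
\end{equation}
where $z=(I+P)^{-1}\diag(q)y$.
\end{lemma}

\begin{proof}
The map sends the indicated convex set into itself. The absolute row sums of its Jacobian are $(Se^\theta)_v/(a_v+(Se^\theta)_v)\le2R/(\frac12+2R)$.

Let $a=\one+ty$, $\theta=\log q(a)$, and $P_a=(q_u(a)s_{uv}q_v(a))$. The row sums of $P_a$ are $1-a_vq_v(a)\le4R/(1+4R)$, so $(I+P_a)^{-1}$ has norm at most $1+4R$ on $\ell^\infty$. Differentiate $e^{-\theta}=a+Se^\theta$ and multiply by $\diag(q(a))$. This gives
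\[
(I+P_a)\theta'=-\diag(q(a))y,\qquad(I+P_a)(\theta''+\theta'\circ\theta')=2\,\theta'\circ\theta'.
\]
These identities yield \eqref{qder} and bound $\theta'$ and $\theta''$. Differentiating the second one again bounds $\theta'''$.
\end{proof}

\begin{lemma}[\cite{Birnbaum}]\label{Lmills}
For $y>0$,
\[
\int_0^\infty e^{-yu-u^2/2}\,du\ge\frac{\sqrt{y^2+4}-y}2 .
\]
\end{lemma}

\begin{lemma}\label{Lreal}
Let $x_1,\dots,x_m$ be independent real standard Gaussian variables, let $g>0$, and let $\mu_1,\dots,\mu_m\ge0$. Then
\[
\EE\log\Bigl(g+\sum_k\mu_kx_k^2\Bigr)\le g-1+\sum_k\log(1+\mu_k).
\]
\end{lemma}

\begin{proof}
First let $m=1$ and drop the subscripts. Put $f(t)=\EE\log(1+tx^2)$, and let
\[
\phi(t)=\min_{g_1,g_2>0}\bigl(g_1+g_2-2-\log(g_1g_2)+tg_1g_2\bigr).
\]
This is the function in the proof of Lemma \ref{Lvar} when $n=N=d_{11}=1$. With $y=t^{-1/2}$, both coordinates of the minimizer equal $y(\sqrt{y^2+4}-y)/2$. Since $y/(y^2+x^2)=\int_0^\infty e^{-yu}\cos(ux)\,du$, Lemma \ref{Lmills} and \eqref{phiprime} give
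\[
tf'(t)=1-y\int_0^\infty e^{-yu-u^2/2}\,du\le t\phi'(t).
\]
Hence $f\le\phi$. Choosing $t=\mu/g$, $g_1=g$ and $g_2=1/(1+\mu)$ proves the case $m=1$.

For general $m$ we make a product change of measure. We may assume all $\mu_k>0$. The mean of $1/(b+\mu_kx_k^2)$ is less than $1$ at $b=1$ and tends to infinity as $b\downarrow0$. So there is a $b_k\in(0,1)$ for which $U_k=1/(b_k+\mu_kx_k^2)$ has mean $1$. Then $\EE\mu_kx_k^2U_k=1-b_k$. Let $U=\prod_kU_k$ and $L=g+\sum_k\mu_kx_k^2$. By independence, and by the case $m=1$,
\[
\EE LU=g+\sum_k(1-b_k),\qquad-\EE\log U\le\sum_k\bigl(b_k-1+\log(1+\mu_k)\bigr).
\]
Now take expectations in $\log L\le LU-1-\log U$.
\end{proof}

A \emph{one-face map} with $k$ edges is the result of gluing the sides of a rooted $2k$-gon in pairs so as to form an orientable surface. If the surface has genus $h$, the resulting graph has $k+1-2h$ vertices.

\begin{lemma}[\cite{Chapuy}; see {\cite[Proposition 1]{CFF}}]\label{Lchapuy}
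Fix $k,h\ge1$. There is a bijection between $2h$ copies of the set of one-face maps $\mathfrak m$ with $k$ edges and genus $h$, and the set of pairs $(\mathfrak m',A)$ in which, for some $1\le r\le h$, $\mathfrak m'$ is a one-face map with $k$ edges and genus $h-r$, and $A$ is a set of $2r+1$ of its vertices. The graph of $\mathfrak m$ is obtained from that of $\mathfrak m'$ by merging the vertices in $A$.
\end{lemma}

For $v\in V$, let $Y_{-v}$ be $Y$ with row or column $v$ deleted, and let $Y_{+v}$ be $Y$ with an independent copy of that row or column appended. The normalization is left unchanged. Let $\Phi_{\pm v}=\EE\log\det(I+Y_{\pm v}Y_{\pm v}^*)$.

\begin{lemma}\label{Ldouble}
For standard complex Gaussian entries,
\[
\Phi+\EE\tr B_n(I+B_n)^{-1}=\frac12\sum_{v\in V}(\Phi_{+v}-\Phi_{-v}).
\]
\end{lemma}

\begin{proof}
For a graph $\mathfrak g$ let $w(\mathfrak g)=\sum_\psi\prod s_{\psi(b)\psi(b')}$. The sum is over all functions $\psi$ from its vertices to $V$, and the product is over its edges $bb'$. Since $\EE H_{uv}H_{u'v'}=s_{uv}\delta_{uv'}\delta_{vu'}$, Wick's formula gives, for $k\ge1$,
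\[
2\,\EE\tr(YY^*)^k=\EE\tr H^{2k}=\sum_{\mathfrak m}w(\mathfrak m),
\]
summed over the one-face maps with $k$ edges. If $\psi^{-1}(v)$ has $m$ elements, passing to $Y_{+v}$ multiplies the term of $\psi$ by $2^m$, and passing to $Y_{-v}$ multiplies it by $0^m$, where $0^0=1$. Now $\frac12(2^m-0^m)$ is the number of subsets of $\psi^{-1}(v)$ of odd size. Therefore
\[
\sum_v\EE\bigl[\tr(Y_{+v}Y_{+v}^*)^k-\tr(Y_{-v}Y_{-v}^*)^k\bigr]=\sum_{\mathfrak m}\ \sum_{\#A\text{ odd}}w(\mathfrak m/A),
\]
where $\mathfrak m/A$ is the graph with the vertices in $A$ merged. With $h$ the genus of $\mathfrak m$, the sets of size one contribute $\sum_{\mathfrak m}(k+1-2h)w(\mathfrak m)$. By Lemma \ref{Lchapuy} the others contribute $\sum_{\mathfrak m}2h\,w(\mathfrak m)$. We have shown that
\begin{equation}\label{fid}
\EE\tr\bigl[f(B_n)+B_nf'(B_n)\bigr]=\frac12\sum_v\EE\bigl[\tr f(Y_{+v}Y_{+v}^*)-\tr f(Y_{-v}Y_{-v}^*)\bigr]
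\end{equation}
for $f(x)=x^k$, $k\ge1$.

The squared norms of these finitely many Gaussian matrices have an exponential moment. So for $f(x)=1-e^{-zx}$ both sides of \eqref{fid} are analytic in $z$ on an open half plane containing $[0,\infty)$. They have the same Taylor series at $0$, and hence agree. Integrating against $e^{-z}z^{-1}dz$ over $(0,\infty)$ gives \eqref{fid} for $f(x)=\log(1+x)$.
\end{proof}

The next lemma is the Gaussian Poincar\'e inequality in $L^p$, written in terms of $H$. The derivatives are Wirtinger derivatives, with $H_{uw}$ and $H_{wu}=\overline{H_{uw}}$ treated as separate variables.

\begin{lemma}[{\cite[Theorem 2.2]{Pisier}}]\label{Lpoin}
For standard complex Gaussian entries, a smooth real function $f$ of $H$ with bounded first derivatives, and $p\in\{2,3\}$,
\[
\EE|f-\EE f|^p\le C_0\,\EE\Bigl(\sum_{u,w}s_{uw}\Bigl|\frac{\partial f}{\partial H_{uw}}\Bigr|^2\Bigr)^{p/2},
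\]
where $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{Linterp}
Let $k\in\{2,3\}$ and let $\Theta$ be a symmetric $k$-linear form on $\mathbb R^V$. Suppose $|\Theta(\mathbf e_u,y,\dots,y)|\le\delta$ for all $u$ and all $y$ with $\|y\|_\infty\le1$. Then $|\Theta(y,\dots,y)|\le C_0\delta\|y\|_k^k$ for all $y$, with $C_0$ absolute.
\end{lemma}

\begin{proof}
Let $k=3$. By polarization, and by splitting vectors into real and imaginary parts, the complexification of $\Theta$ has norm at most $C_0\delta$ on $\ell^1\times\ell^\infty\times\ell^\infty$. By symmetry $\ell^1$ may be put in any position. The multilinear Riesz--Thorin theorem \cite[Chapter XII]{Zygmund} says that the bound persists when the reciprocal exponents are replaced by a convex combination. Their average is $(\frac13,\frac13,\frac13)$. The case $k=2$ is the same.
\end{proof}

\begin{lemma}\label{Lexp}
Let $\Lambda$ be nonrandom and nonnegative definite, with $\tr\Lambda\le R$ and $\|\Lambda\|\le\epsilon\le R$. Put $\tau_k=\tr\Lambda^k$, $\gamma=1/(1+\tau_1)$ and $\pi_k=\gamma^k\tau_k$. Let $x$ be a vector, and $\Xi$ a matrix with two columns, each having independent standard complex Gaussian entries. Then
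\begin{align*}
\EE\frac1{1+x^*\Lambda x}&=\gamma(1+\pi_2-2\pi_3+3\pi_2^2)+O(\epsilon\tau_3),\\
\EE\frac{x^*\Lambda^2x}{1+x^*\Lambda x}&=\gamma^{-1}(\pi_2-\pi_3+\pi_2^2)+O(\epsilon\tau_3),\\
\tfrac12\EE\log\det(I_2+\Xi^*\Lambda\Xi)&=-\log\gamma-\pi_2+\tfrac53\pi_3-\tfrac94\pi_2^2+O(\epsilon\tau_3).
\end{align*}
\end{lemma}

\begin{proof}
We have $\tau_2\le R\epsilon$, $\tau_2^2\le R\tau_3$, and $\tau_{k+1}\le\epsilon\tau_k$. Hence
\begin{equation}\label{small}
\pi_4,\ \pi_5,\ \pi_6,\ \pi_2\pi_3,\ \pi_2\pi_4,\ \pi_3^2,\ \pi_2^3\quad\text{are all }O(\epsilon\tau_3).
\end{equation}
Allow $\Xi$ to have $r\in\{1,2\}$ columns, and write $I_r+\Xi^*\Lambda\Xi=\gamma^{-1}(I_r+Z)$. Then $Z=\gamma\sum_m\lambda_m(z_mz_m^*-I_r)$, where the $\lambda_m$ are the eigenvalues of $\Lambda$ and the $z_m$ are independent standard Gaussian vectors in $\mathbb C^r$.

The matrix $A=z_1z_1^*-I_r$ is centered, and $\EE A_{ab}A_{cd}=\delta_{ad}\delta_{bc}$. Also $\EE\tr A^3=\EE(\|z_1\|_2^2-1)^3-(r-1)=r^3+r$. Expand moments in cumulants, noting that a joint cumulant of $k\ge2$ entries of $Z$ is $\pi_k$ times that of $A$. With \eqref{small} we get
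\begin{gather*}
\EE\tr Z=0,\qquad\EE\tr Z^2=r^2\pi_2,\qquad\EE\tr Z^3=(r^3+r)\pi_3,\\
\EE\tr Z^4=(2r^3+r)\pi_2^2+O(\epsilon\tau_3),\qquad|\EE\tr Z^5|+\EE\tr Z^6=O(\epsilon\tau_3).
\end{gather*}
The eigenvalues of $I_r+Z$ are at least $1/(1+R)$. So the Taylor expansions of degree five of $\tr(I_r+Z)^{-1}$ and $\tr\log(I_r+Z)$ have remainders $O(\tr Z^6)$. Taking $r=1$ and $r=2$ respectively gives the first and third formulas.

For the second, let $L=x^*\Lambda x$, which we write as $\sum_m\lambda_m\xi_m$ with independent standard exponential $\xi_m$. If $\xi$ is one more such variable, then $\EE\,\xi_mf(L)=\EE f(L+\lambda_m\xi)$ for bounded measurable $f$. The left side of the second formula is therefore
\[
\sum_m\lambda_m^2\,\EE\frac1{1+L+\lambda_m\xi}=\tau_2\,\EE\frac1{1+L}-\tau_3\,\EE\frac1{(1+L)^2}+O(\tau_4).
\]
Insert the first formula and $\EE(1+L)^{-2}=\gamma^2+O(\tau_2)$.
\end{proof}

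\section{Proofs of the Theorems and Corollary}
We may assume throughout that $D_n\ne0$.

\subsection*{The real case}
Let $M$ be real and positive definite, let $y$ be a centered real Gaussian vector with covariance $\Sigma$, and let $g>0$. Apply Lemma \ref{Lreal} to the eigenvalues of $g\Sigma^{1/2}M^{-1}\Sigma^{1/2}$. We get
\begin{align*}
\EE\log\det(M+yy^T)&=\log\det M-\log g+\EE\log(g+gy^TM^{-1}y)\\
&\le\log\det(M+g\Sigma)+g-1-\log g.
\end{align*}
Use this on the columns of $Y$ one after another, conditioning on the remaining ones, with $g=q_j$ for column $j$. The covariances are diagonal, so
\[
\Phi\le\sum_i\log\bigl(1+(Sq)_i\bigr)+\sum_j(q_j-1-\log q_j).
\]
By \eqref{q}, $\log(1+(Sq)_i)=q_i-1-\log q_i+q_i(Sq)_i$. So the right side is $\cF(q)$, and $\Delta\le0$ by Lemma \ref{Lvar}.

With the multipliers $\xi_{ij}$ present, condition on them. The bound just proved is a minimum over $g$, so it is at most $\cF(q)$ with $s_{ij}\xi_{ij}^2$ in place of $s_{ij}$ and with $q$ unchanged. This has expectation $\cF(q)$.

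Finally, replacing $D_n$ by $\sqrt tD_n$ dilates $F_n^0$ by $t$. So
\[
\EE\tr\log(I+tB_n)\le n\int\log(1+tx)\,dF_n^0(x),\qquad t>0.
\]
For $0<\alpha<1$, $\int_0^\infty\log(1+tx)t^{-1-\alpha}dt$ is a finite positive multiple of $x^\alpha$. This proves Theorem \ref{Treal}.

\subsection*{Removing one row or column}
From here on the entries are standard complex Gaussian, and we turn to Theorem \ref{Texp}. For $v\in V$ let $S_v=\diag(s_{vu})_{u\in V}$, $m_v=\sum_us_{vu}^2$, and $\omega_v=\sum_us_{vu}^3$. Then
\begin{equation}\label{momega}
m_v\le R\epsilon,\qquad m_v^2\le R\omega_v,\qquad\omega_v\le\epsilon m_v,\qquad\sum_v\omega_v=2W.
\end{equation}

For $a\in[\frac12,\frac32]^V$ let $Q=Q(a)=(\diag(a)+\ii H)^{-1}$. Let $Q^{(v)}$ be the corresponding inverse with row and column $v$ of $H$ set to zero. Both have norm at most $1/\min_ua_u$. By Schur's formula their diagonal blocks, one for each side, are positive definite. At $a=\one$ the diagonal blocks of $Q$ are $(I+YY^*)^{-1}$ and $(I+Y^*Y)^{-1}$.

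Fix $v$, and put $\Lambda=S_v^{1/2}Q^{(v)}S_v^{1/2}$ and $\tau_k=\tr\Lambda^k$. Then $0\le\Lambda\le S_v/\min_ua_u$. Column $v$ of $H$ can be written as $S_v^{1/2}x$, with $x$ a standard complex Gaussian vector independent of $\Lambda$. Schur's formula gives
\begin{equation}\label{schur}
Q_{vv}=\frac1{a_v+x^*\Lambda x},\qquad S_v^{1/2}QS_v^{1/2}=\Lambda-Q_{vv}\Lambda xx^*\Lambda.
\end{equation}

Let $g_v(a)=\EE Q_{vv}$. We claim that
\begin{equation}\label{first}
g_v(a)=\frac1{a_v+\EE\tau_1}+O(\epsilon)=q_v(a)+O(\epsilon).
\end{equation}
For $u,w\ne v$ we have $\partial\tau_1/\partial H_{uw}=-\ii(Q^{(v)}S_vQ^{(v)})_{wu}$, and the other derivatives vanish. Hence
\begin{equation}\label{grad1}
\sum_{u,w}s_{uw}\Bigl|\frac{\partial\tau_1}{\partial H_{uw}}\Bigr|^2\le\epsilon\|Q^{(v)}S_vQ^{(v)}\|_F^2\le16\epsilon m_v\le C\epsilon^2.
\end{equation}
By Lemma \ref{Lpoin}, $\var(x^*\Lambda x)=\EE\tau_2+\var\tau_1=O(\epsilon)$. This gives the first equality in \eqref{first}. Taking traces in \eqref{schur} gives $\EE\tau_1=(Sg(a))_v+O(\epsilon)$. Moreover $1/(\frac32+2R)\le g_v(a)\le2$, the lower bound by Jensen's inequality. So $\theta=\log g(a)$ satisfies $\|\theta-T_a(\theta)\|_\infty=O(\epsilon)$, and Lemma \ref{Lstab} completes the proof of \eqref{first}.

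Unless an argument $a$ is displayed, we now take $a=\one$. Then $\|Q\|\le1$, $\tau_k\le\sum_us_{vu}^k$, and both $g_v$ and $q_v$ lie in $[1/(1+R),1]$. The function $A\mapsto\tr A^k$ is increasing and convex on nonnegative definite matrices, so \eqref{schur} gives
\begin{equation}\label{cavity}
0\le\tau_k-\tr(S_vQ)^k\le k\,x^*\Lambda^{k+1}x,\qquad k\ge1.
\end{equation}

\subsection*{Fluctuations}
Let $\eta_v=(\EE|\tau_1-\EE\tau_1|^3)^{1/3}$, $\zeta_v=(\var\tau_2)^{1/2}$, and
\[
\cE_v=\epsilon\omega_v+\eta_v^3+\eta_v\zeta_v .
\]
We will show that
\begin{equation}\label{fluct}
\eta_v\le C\epsilon,\qquad\zeta_v\le C\epsilon^{1/2}\omega_v^{2/3},\qquad\sum_v\cE_v\le C\epsilon^{3/4}W.
\end{equation}

The first bound follows from \eqref{grad1} and Lemma \ref{Lpoin}. For $f=\tau_2$ the sum in Lemma \ref{Lpoin} is at most
\[
4\epsilon\|S_vQ^{(v)}S_v\|_F^2\le2\epsilon\sum_{u,w}(s_{vu}^4+s_{vw}^4)|Q^{(v)}_{uw}|^2\le4\epsilon\sum_us_{vu}^4\le4\epsilon\omega_v^{4/3},
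\]
which gives the second.

For the third, \eqref{grad1} is too crude, since most entries of $S$ may be far smaller than $\epsilon$. Put
\[
\mu_w=\max_us_{uw},\qquad\nu_u=\sum_w\mu_w|Q_{wu}|^2.
\]
The matrix $(|Q_{wu}|^2)$ has row and column sums at most one, so
\[
\sum_u\nu_u^6\le\sum_w\mu_w^6\le2\epsilon^3W.
\]
For $f=\tr S_vQ$ the sum in Lemma \ref{Lpoin} is
\[
\sum_{u,w}s_{uw}|(QS_vQ)_{wu}|^2\le\sum_w\mu_w\|\mathbf e_w^TQS_v\|_2^2=\sum_us_{vu}^2\nu_u .
\]
Two applications of H\"older's inequality, with weights $s_{vu}$, give
\begin{align*}
\sum_v\Bigl(\sum_us_{vu}^2\nu_u\Bigr)^{3/2}&\le R^{1/2}\sum_{v,u}s_{vu}(s_{vu}\nu_u)^{3/2}\\
&\le R^{1/2}\Bigl(\sum_{v,u}s_{vu}^3\Bigr)^{3/4}\Bigl(\sum_{v,u}s_{vu}\nu_u^6\Bigr)^{1/4}\le C\epsilon^{3/4}W.
\end{align*}
By \eqref{cavity} and \eqref{momega}, $\EE|\tau_1-\tr S_vQ|^3\le Cm_v^3\le C\epsilon\omega_v$. Therefore $\sum_v\eta_v^3\le C\epsilon^{3/4}W$. Finally
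\[
\sum_v\eta_v\zeta_v\le C\epsilon^{1/2}\Bigl(\sum_v\eta_v^3\Bigr)^{1/3}\Bigl(\sum_v\omega_v\Bigr)^{2/3}\le C\epsilon^{3/4}W,
\]
and \eqref{fluct} is proved.

\subsection*{Expansion of $\Delta$}
Put
\[
\delta_v=\tfrac12(\Phi_{+v}-\Phi_{-v}),\qquad t_v=g_v\bigl(1+(Sg)_v\bigr)-1.
\]
We have $\EE\tr B_n(I+B_n)^{-1}=\sum_i(1-g_i)=\sum_j(1-g_j)$. Hence Lemma \ref{Ldouble} and the definition of $\cF$ give
\[
\Phi=\sum_v\Bigl(\delta_v-\frac{1-g_v}2\Bigr),\qquad\cF(g)=\sum_v\Bigl(-\log g_v+\frac{t_v}2-\frac{1-g_v}2\Bigr).
\]
In the variables $\theta$, the gradient of $\cF$ at $g$ is $(t_v)$. By \eqref{hess} its Hessian is at least $(1+R)^{-1}I$ on the segment from $\log g$ to $\log q$. Thus $0\le\cF(g)-\cF(q)\le\frac{1+R}2\sum_vt_v^2$, and
\begin{equation}\label{master}
\Delta=\sum_v\Bigl(\delta_v+\log g_v-\frac{t_v}2\Bigr)+O\Bigl(\sum_vt_v^2\Bigr).
\end{equation}

Fix $v$ again. With $\Xi$ as in Lemma \ref{Lexp} and independent of $\Lambda$, Schur's formula and \eqref{schur} give
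\[
\delta_v=\tfrac12\EE\log\det(I_2+\Xi^*\Lambda\Xi),\qquad1+(Sg)_v=1+\EE\tau_1-\EE\frac{x^*\Lambda^2x}{1+x^*\Lambda x}.
\]
We apply Lemma \ref{Lexp} conditionally on $\Lambda$ and then average over $\Lambda$. Let $\gamma=1/(1+\tau_1)$, and define
\[
\gamma_v=\frac1{1+\EE\tau_1},\qquad\alpha_v=\gamma_v^2\,\EE\tau_2,\qquad\beta_v=\gamma_v^3\,\EE\tau_3,\qquad\chi_v=\gamma_v^2\var\tau_1 .
\]
Since $0\le\tau_1\le R$, Taylor expansion about $\EE\tau_1$ gives
\[
\EE\gamma=\gamma_v(1+\chi_v)+O(\eta_v^3),\qquad\EE\log\gamma=\log\gamma_v+\tfrac12\chi_v+O(\eta_v^3),
\]
and, for $1\le k\le5$,
\begin{align*}
\EE\gamma^k\tau_2&=\gamma_v^k\,\EE\tau_2+O(\eta_v\zeta_v+m_v\eta_v^2),\\
\EE\gamma^k\tau_3&=\gamma_v^k\,\EE\tau_3+O(\omega_v\eta_v),\\
\EE\gamma^k\tau_2^2&=\gamma_v^k(\EE\tau_2)^2+O(\omega_v\eta_v+\zeta_v^2).
\end{align*}
All these errors are $O(\cE_v)$, by \eqref{momega}, \eqref{fluct} and $m_v\eta_v^2\le m_v^3+\eta_v^3$. Therefore
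\begin{align*}
g_v&=\gamma_v(1+\chi_v+\alpha_v-2\beta_v+3\alpha_v^2)+O(\cE_v),\\
1+(Sg)_v&=\gamma_v^{-1}(1-\alpha_v+\beta_v-\alpha_v^2)+O(\cE_v),\\
\delta_v&=-\log\gamma_v-\tfrac12\chi_v-\alpha_v+\tfrac53\beta_v-\tfrac94\alpha_v^2+O(\cE_v).
\end{align*}
We have $\alpha_v\le m_v$, $\beta_v\le\omega_v$, $\chi_v\le\eta_v^2$, and $\cE_v=O(1)$. So $\alpha_v^3$, $\alpha_v\beta_v$, $\beta_v^2$, $\alpha_v\chi_v$, $\beta_v\chi_v$ and $\chi_v^2$ are $O(\cE_v)$. As $g_v/\gamma_v$ is bounded away from $0$ and $\infty$, it follows that
\begin{align*}
\log g_v&=\log\gamma_v+\chi_v+\alpha_v-2\beta_v+\tfrac52\alpha_v^2+O(\cE_v),\\
t_v&=\chi_v-\beta_v+\alpha_v^2+O(\cE_v).
\end{align*}
In particular $t_v^2=O(\cE_v)$. When these expansions are inserted into \eqref{master}, the terms in $\log\gamma_v$, $\alpha_v$ and $\chi_v$ cancel. By \eqref{fluct},
\begin{equation}\label{alphabeta}
\Delta=\sum_v\Bigl(\frac{\beta_v}6-\frac{\alpha_v^2}4\Bigr)+O(\epsilon^{3/4}W).
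\end{equation}

It remains to identify $\alpha_v$ and $\beta_v$. The determinant of $\diag(a)+\ii H$ is positive, and
\[
\Psi(a)=\EE\log\det(\diag(a)+\ii H)-\cF_a(q(a))
\]
is smooth, with $\partial\Psi/\partial a_u=g_u(a)-q_u(a)$. Let $\Psi_2$ and $\Psi_3$ be its second and third derivatives at $\one$, viewed as symmetric multilinear forms.

For $\|y\|_\infty\le1$ and $|t|\le\frac12$ put $f(t)=g_u(\one+ty)-q_u(\one+ty)$. By \eqref{first}, $f=O(\epsilon)$. By Lemma \ref{Lstab} and the bound $\|Q(a)\|\le2$, $f'''=O(1)$. Central differences with step $h=\frac12(\epsilon/R)^{1/3}$ give
\[
|f'(0)|+|f''(0)|\le C(\epsilon h^{-2}+h)\le C\epsilon^{1/3}.
\]
Since $f'(0)=\Psi_2(\mathbf e_u,y)$ and $f''(0)=\Psi_3(\mathbf e_u,y,y)$, Lemma \ref{Linterp} shows that for all real $y$
\[
|\Psi_2(y,y)|\le C\epsilon^{1/3}\|y\|_2^2,\qquad|\Psi_3(y,y,y)|\le C\epsilon^{1/3}\|y\|_3^3.
\]

Take $y_u=q_vs_{vu}$. Then $\diag(q)y=P\mathbf e_v$, and $z=K\mathbf e_v$ in \eqref{qder}. Using $PK=P-K$ and $p_{vv}=0$ we find $y^Tq'=K_{vv}$ and $y^Tq''=2\sum_uK_{vu}^3$. Hence
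\begin{align*}
\Psi_2(y,y)&=-q_v^2\,\EE\tr(S_vQ)^2-K_{vv},\\
\Psi_3(y,y,y)&=2q_v^3\,\EE\tr(S_vQ)^3-2\sum_uK_{vu}^3 .
\end{align*}
By \eqref{cavity}, $\EE\tr(S_vQ)^k=\EE\tau_k+O(\epsilon\sum_us_{vu}^k)$ for $k=2,3$. By \eqref{first}, $q_v=\gamma_v+O(\epsilon)$. We conclude that
\[
\alpha_v=-K_{vv}+O(\epsilon^{1/3}m_v),\qquad\beta_v=\sum_uK_{vu}^3+O(\epsilon^{1/3}\omega_v).
\]
With \eqref{momega} this gives $\alpha_v^2=K_{vv}^2+O(\epsilon^{1/3}\omega_v)$. Now \eqref{alphabeta} becomes $\Delta=\Gamma+O(\epsilon^{1/3}W)$. Since $\beta_v$ and $\alpha_v^2$ are $O(\omega_v)$, we also have $\Gamma=O(W)$. This proves Theorem \ref{Texp}.

\subsection*{The constant 12}
By \eqref{q} and the definition of $P$,
\begin{equation}\label{sums}
\sum_wp_{vw}=1-q_v<1,\qquad\sum_w\frac{p_{vw}}{q_w}=\rho_vq_v .
\end{equation}
So $K=P-P^2+P^3-\cdots$ converges. Odd powers of $P$ connect opposite sides and even powers connect equal sides. Hence $K_{vw}\ge p_{vw}$ for $v,w$ on opposite sides, and $K_{vu}\le-(P^2)_{vu}\le0$ for $v,u$ on the same side.

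Fix $v$. Let $w$ range over the side opposite to $v$ and $u$ over the side of $v$, and write $c_w=K_{vw}\ge0$ and $b_u=-K_{vu}\ge0$. The identity $K=P-KP$ reads
\[
b_u=\sum_wp_{uw}c_w,\qquad c_w=p_{vw}+\sum_ub_up_{uw}.
\]
Multiplying the second equation by $c_w^2$ and summing, we get
\[
\sum_wc_w^3-\sum_ub_u^3=\sum_wp_{vw}c_w^2+\sum_ub_u\Bigl(\sum_wp_{uw}c_w^2-b_u^2\Bigr).
\]
By Cauchy--Schwarz, $b_u^2\le(1-q_u)\sum_wp_{uw}c_w^2$. So the terms of the last sum are nonnegative, and the term $u=v$ is positive if $\rho_v>0$. Summing over $v$,
\begin{equation}\label{cubes}
\sum_{u,v\in V}K_{uv}^3>2\sum_{i,j}p_{ij}K_{ij}^2 .
\end{equation}

For the diagonal entries, H\"older's inequality and \eqref{sums} give
\[
\sum_wp_{vw}q_w^{-1/5}\le(1-q_v)^{4/5}(\rho_vq_v)^{1/5}.
\]
By Cauchy--Schwarz, therefore,
\[
K_{vv}^2=\Bigl(\sum_wp_{vw}K_{vw}\Bigr)^2\le\sum_wp_{vw}K_{vw}^2\,(q_vq_w)^{1/5}\rho_v^{1/5}(1-q_v)^{4/5}.
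\]
Sum over $v$, and put $m=(q_i+q_j)/2$. By H\"older's inequality once more, the coefficient of $p_{ij}K_{ij}^2$ is
\[
(q_iq_j)^{1/5}\bigl[\rho_i^{1/5}(1-q_i)^{4/5}+\rho_j^{1/5}(1-q_j)^{4/5}\bigr]\le\bigl[16(\rho_i+\rho_j)\,m^2(1-m)^4\bigr]^{1/5}.
\]
On $[0,1]$ the maximum of $m^2(1-m)^4$ is $16/729$, at $m=\frac13$. So the coefficient is at most $(256\rho/729)^{1/5}=\frac43(\rho/12)^{1/5}$. Together with \eqref{cubes} this gives, for every nonzero $D_n$,
\begin{equation}\label{twelve}
\Gamma>\frac13\Bigl(1-\Bigl(\frac\rho{12}\Bigr)^{1/5}\Bigr)\sum_{i,j}p_{ij}K_{ij}^2 .
\end{equation}

Suppose $\rho\le R<12$. Then $q_iq_j\ge(1+\rho_i)^{-1}(1+\rho_j)^{-1}\ge1/49$, so $K_{ij}\ge p_{ij}\ge s_{ij}/49$. By \eqref{twelve}, $\Gamma\ge2cW$ with $c=(1-(R/12)^{1/5})/(6\cdot49^3)$. Choose $\epsilon_0$ so that $C\epsilon_0^{1/3}\le c$ in Theorem \ref{Texp}. This proves Theorem \ref{Tsign}(a).

Next let $J_\ell$ be the $\ell\times\ell$ matrix of ones. Up to a permutation of indices, passing from $D$ to $D^{(\ell)}$ replaces $S$ by $S\otimes J_\ell/\ell$. By uniqueness each $q_v$ is repeated $\ell$ times, and $K$ becomes $K\otimes J_\ell/\ell$. Thus $\rho$ is unchanged, while $\epsilon$, $W$ and $\Gamma$ are divided by $\ell$. In terms of the quantities for $D$, Theorem \ref{Texp} gives
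\begin{equation}\label{tile}
\bigl|\ell\,\Delta(D^{(\ell)})-\Gamma(D)\bigr|\le C(\epsilon/\ell)^{1/3}W,\qquad\ell\ge1.
\end{equation}
Corollary \ref{Ctile} follows from \eqref{tile} and \eqref{twelve}.

For Theorem \ref{Tsign}(b), fix $R>12$. Let $k-1$ be a large prime, and let $A$ be the incidence matrix of the projective plane of order $k-1$. It is a zero-one matrix with $n=N=k^2-k+1$. It has $k$ ones in each row and column, and $A^TA=(k-1)I+J_n$. Take $d_{ij}^2=RNA_{ij}/(2k)$, so that
\[
\rho=R,\qquad\epsilon=\frac R{2k},\qquad W=\frac{nR^3}{8k^2}.
\]
All the $q_v$ equal the positive root $q_*$ of $q_*+\frac R2q_*^2=1$. Since $R>12$, the number $r=1-q_*$ lies in $(\frac23,1)$. It does not depend on $k$.

The off-diagonal block of $P$ is $rA/k$. With $\kappa=r^2(k-1)/k^2$, that of $K$ is
\[
\frac rkA\Bigl(I-\frac{r^2}{k^2}A^TA\Bigr)^{-1}=\frac r{k(1-\kappa)}A+\frac rn\Bigl(\frac1{1-r^2}-\frac1{1-\kappa}\Bigr)J_n .
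\]
Hence $K_{ij}=rA_{ij}/k+O(k^{-2})$, and $\sum_{i,j}K_{ij}^3=nk^{-2}(r^3+O(1/k))$. The entries of $K$ within a side are nonpositive, and $-K_{vv}\ge(P^2)_{vv}=r^2/k$. Therefore
\[
\Gamma\le\frac13\sum_{i,j}K_{ij}^3-\frac{2n}4\cdot\frac{r^4}{k^2}=\frac8{R^3}\Bigl(\frac{r^3(2-3r)}6+O(1/k)\Bigr)W .
\]
As $2-3r<0$ and $\epsilon\to0$ when $k\to\infty$, we can fix $k$ so that $\Gamma+C\epsilon^{1/3}W<0$, with $C$ as in \eqref{tile}. Then $\Delta(D^{(\ell)})<0$ for all $\ell\ge1$. This completes the proof of Theorem \ref{Tsign}.

\subsection*{Computing the correction}
By Lemma \ref{Lstab} the iteration
\[
q_v^{(0)}=1,\qquad q_v^{(m+1)}=\frac1{1+\sum_us_{vu}q_u^{(m)}}
\]
converges geometrically to $q$, at a rate that depends only on $R$. One matrix inversion then gives $K$, and $\cF(q)+\Gamma$ approximates $\EE\log\det(I+B_n)$ to within $C\epsilon^{1/3}W$. For example, if $n=N$ and all the $d_{ij}$ are equal and nonzero, then with $r=1-q_v$ the entries of $K$ are $r/(N(1-r^2))$ between the sides and $-r^2/(N(1-r^2))$ within them. In this case
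\[
\Gamma=\frac{r^3(2+r)}{6N(1-r)(1+r)^3},
\]
which is positive for every value of $\rho$.

\end{document}
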